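\documentclass[conference,letterpaper]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[cmex10]{amsmath}
\usepackage{amsfonts,amssymb,amsthm,algorithm,algpseudocode,cite,paralist}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\set}[1]{\left\lbrace#1\right\rbrace}
\newcommand{\nrm}[1]{\lVert#1\rVert_{\diamond}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Prb}{\mathrm{Pr}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\iid}{\emph{i.i.d.}\ }
\renewcommand{\ge}{\geqslant}
\renewcommand{\le}{\leqslant}

\title{\huge How Small Can the Token Be? The Size--Hop Tradeoff of Random-Walk Fine-Tuning}
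\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Random-walk fine-tuning keeps the only copy of the trainable parameters in a token that travels through a network, and LoRA makes this token small. We determine what a small token costs when the data are heterogeneous and the nodes keep no state. For $N$ nodes, mixing time $\tau$, hitting time $H$ and an $S$-bit token, the minimax number of hops needed to reach excess loss $\epsilon$ on well-conditioned objectives is, up to logarithmic factors,
$$\min\set{\tau/\epsilon,\ \ H+H/\sqrt{S\epsilon},\ \ H+HN/S}.$$
The converse allows arbitrary encodings and unlimited local computation. It persists when only logarithmically many nodes have a size limit, so a few low-rank nodes can set the rate of the whole network. The second and third terms are attained by a control-variate scheme whose guarantee does not involve the mixing time. On the complete graph we also find the exact constant: for $N\ll T\ll N^2/S$ hops, no protocol improves asymptotically on plain random-walk SGD.
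\end{abstract}

\section{Introduction}

Low-rank adaptation (LoRA) \cite{lora} fine-tunes a large model through a small set of trainable parameters, which makes these parameters cheap to transmit. Chen et al.\ \cite{rwlora} use this to fine-tune over a network without a server or model replicas. In their scheme, RW-LoRA, the parameters form a token that follows a random walk, and each visited node updates the token and passes it on. The token is the only memory in the system. Their work assumes identically distributed local data. It leaves open the case of heterogeneous data, the information-theoretic limits of the approach, and networks whose nodes use unequal ranks.

With heterogeneous data, a random walk has a specific weakness. It visits some nodes more often than others, so stochastic gradient descent (SGD) along the walk sees a randomly reweighted objective. After $T$ hops this causes an excess loss of order $\tau/T$, where $\tau$ is the mixing time. Known remedies keep a record for every node, such as a stored gradient \cite{even} or a visit count \cite{srrw}. If the nodes store nothing, any such record must travel in the token, which LoRA is meant to keep small. We therefore ask: \emph{how many hops does a token of $S$ bits need?}

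We answer this question up to logarithmic factors. Specifically:
\begin{compactenum}[(i)]
\item We characterize the minimax number of hops in terms of the token size, the accuracy, the number of nodes, and the mixing and hitting times (Theorem~\ref{thm:main}). The converse covers every protocol, and it also covers unequal ranks.
\item We give an algorithm whose excess loss is $\widetilde{\cO}(H^2/(ST^2))$ on every graph with hitting time $H$, once $T$ exceeds $H$ by logarithmic factors (Algorithm~\ref{alg:anchor}). It needs neither node state nor knowledge of the topology.
\item On the complete graph, we prove that SGD is optimal, including its constant, until $T$ approaches $N^2/S$ (Theorem~\ref{thm:sharp}). Earlier memory lower bounds in this model \cite{razzhan,dinur} concern exact computation. For estimation they lose a factor $S$.
\end{compactenum}

The tradeoff concerns networks with more nodes than the token has bits. When $S$ is of order $N$ or larger, the token can carry a list of visited nodes, and our formula no longer depends on $S$.

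\section{System Model}\label{sec:model}

The nodes carry distinct labels in $\cV=[N]$. Node $v$ holds a fixed data set, which defines a differentiable loss $f_v:\R^p\to\R$ of the $p$ trainable parameters. The goal is to minimize
\begin{align*}
f(\bw)=\frac1N\sum_{v\in\cV}f_v(\bw),\qquad f^\star=\inf_{\bw}f(\bw).
\end{align*}

\begin{definition}[Walks]
A walk $\set{v_t}$ is an irreducible, aperiodic Markov chain on $\cV$ whose transition matrix $P$ has the uniform stationary distribution $\pi$. The positive entries of $P$ are the communication links. The \emph{mixing time} is the least $t$ with $\max_u d_{\mathrm{TV}}(P^t(u,\cdot),\pi)\le1/4$. The \emph{hitting time} is the maximum, over $u$ and $v$, of the expected number of hops from $u$ to $v$.
\end{definition}

The Metropolis--Hastings rule gives a walk with uniform $\pi$ on any connected graph.

\begin{definition}[Token protocols]\label{def:protocol}
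In an \emph{$S$-bit protocol} with $T$ hops, node $v_t$ receives a string of $S$ bits and replaces it by another one, after which $v_{t+1}$ is drawn from $P$. The new string is an arbitrary function of the old string, of $t$, $v_t$ and $f_{v_t}$, and of shared randomness independent of the walk. From the same arguments, the last node outputs $\widehat\bw\in\R^p$.
\end{definition}

As in RW-LoRA, a node remembers nothing between visits and does not steer the walk. A node may compute anything about its own loss, including exact gradients. We call $\E f(\widehat\bw)-f^\star$ the \emph{excess loss}.

Throughout, $c$ and $C$ are positive absolute constants that may change from line to line.

\section{Preliminaries and Earlier Work}\label{sec:prelim}

\subsection{LoRA Tokens}
LoRA writes a $d_1\times d_2$ weight matrix as $W_0+BA$, where $W_0$ is frozen and the factors have rank $r$. Then $p=r(d_1+d_2)$, and a token holding the factors and a few optimizer buffers has size proportional to $r$. If one factor is frozen \cite{ffa}, the weights are affine in the trainable parameters, so convex losses stay convex. Our hard instances can be written as $f_v(W)=\frac12\|W-W_0-x_vE_{11}\|_F^2$, where $x_v\in[-1,1]$ and $E_{11}$ has a single nonzero entry equal to one. Their optimal adapter has rank at most one, so the converse does not come from a lack of expressive power.

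\subsection{Random-Walk Learning}
Incremental methods under Markov sampling were analyzed in \cite{johansson,duchi}. Even \cite{even} gave rates for SGD in terms of the mixing time, and for a variance-reduced method, which stores one gradient per node, in terms of the hitting time. The token algorithms of \cite{hendrikx} and the self-repellent walks of \cite{srrw} also use per-node state.

Lower bounds for Markov sampling appear in \cite{even,beznosikov}, and in \cite{yeh} for several tokens. They restrict the oracle and leave memory unrestricted. In our setting, a large token obtains an exact gradient as soon as it has covered the graph. A bound of order $\tau/\epsilon$ far beyond the cover time must therefore use the token size.

\subsection{Memory Limits Under Random Sampling}
Arjevani \cite{arjevani} showed that variance reduction requires knowing which summand has been sampled. Here that identity is known, and the difficulty is to remember it. On the complete graph, our model is the random-query model of Raz and Zhan \cite{razzhan}. They proved $TS=\widetilde\Omega(N^2)$ for computing parity or majority with zero error. Dinur \cite{dinur} extended this to bounded error through a communication problem. These are the closest results to our converse.

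By grouping nodes, one can compute the majority of about $\min\{\epsilon^{-1/2},N\}$ bits from an estimate of an average with squared error $\epsilon$. Dinur's theorem then gives $T=\widetilde\Omega(\min\{1/\epsilon,N^2\}/S)$. For $S\le N$, we show that the correct order is $\min\{1/\epsilon,N^2/S\}$. Our proof combines a discrete analogue of the van Trees inequality \cite{gilllevit} with the pinning argument of \cite{montanari,rt}.

\section{The Anchored Token Algorithm}\label{sec:alg}

A token can sum gradients exactly over about $S$ chosen nodes by keeping one bit for each. This takes about one hitting time. In $K$ such phases it handles about $KS$ nodes, which we choose at random and call \emph{anchors}. The anchors then serve as a control variate for the ordinary time average along the walk.

Let $Q$ be a prime in $[N,2N]$, let $\kappa$ be the smoothness constant of $f$, and put
\begin{align*}
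L&=\log_2(\kappa pH/\epsilon),\qquad S_0=\lfloor S/2\rfloor,\\
K&=\min\set{\lceil C/\sqrt{S_0\epsilon}\,\rceil,\ \lceil Q/S_0\rceil},\\
q&=\min\{KS_0/Q,\,1\},\qquad b=K\lceil2H\rceil\lceil CL\rceil .
\end{align*}

\begin{algorithm}[htbp]
\caption{Anchored Token}\label{alg:anchor}
\begin{algorithmic}[1]
\State $\bw\gets\mathbf 0$
\For{$\lceil2\kappa\ln(4/\epsilon)\rceil$ iterations}
\State Draw a uniform affine bijection $\phi$ of $\mathbb Z_Q$.
\State Call $v$ an anchor if $\phi(v)<qQ$. Set $\bg\gets\mathbf 0$.
\For{$j=0,\ldots,K-1$}
\State Clear a table of $S_0$ bits.
\For{$b/K$ hops, at the current node $v$}
\State $\omega_v\gets1-\one\{v\text{ is an anchor}\}/q$
\State $\bg\gets\bg+\omega_v\nabla f_v(\bw)/b$
\State $i\gets\phi(v)-jS_0$
\If{$0\le i<S_0$ and bit $i$ is clear}
\State Set bit $i$; \ $\bg\gets\bg+\nabla f_v(\bw)/(qN)$.
\EndIf
\EndFor
\EndFor
\State $\bw\gets\bw-\bg/\kappa$
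\EndFor
\State \Return $\bw$
\end{algorithmic}
\end{algorithm}

Let $n_v$ be the number of visits to $v$ in one iteration. If each anchor is reached during its own phase, then
\begin{align}\label{eq:error}
\bg-\nabla f(\bw)=\sum_{v\in\cV}\omega_v\Big(\frac{n_v}{b}-\frac1N\Big)\nabla f_v(\bw).
\end{align}
When the walk mixes slowly, whole regions are visited too often, and the errors $n_v/b-1/N$ reinforce one another. The weights $\omega_v$ have mean zero and are almost uncorrelated, so in \eqref{eq:error} these errors add only in squares. If $q=1$, the gradient is exact.

\section{Theoretical Results}\label{sec:results}

Let $T^\star$ be the least $T$ for which some $S$-bit protocol has excess loss at most $\epsilon$ for all walks, starting nodes and losses satisfying Assumptions~\ref{as:walk}--\ref{as:het}. The assumptions are listed at the end of this section. Define
\begin{align*}
\Phi=\min\set{\frac{\tau}{\epsilon},\ \ H+\frac{H}{\sqrt{S\epsilon}},\ \ H+\frac{HN}{S}}.
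\end{align*}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:walk}--\ref{as:size} hold and let $\epsilon\le c$. Then
\begin{align*}
T^\star\le C\kappa L^2\,\Phi .
\end{align*}
If in addition $\tau\le H$ and $10N\le H\le\tau N/32$, then
\begin{align*}
T^\star\ge c\,\Phi/L .
\end{align*}
The lower bound remains valid if $P$ is known to all nodes, and if the size limit applies only to the messages sent by $\lceil CL\rceil$ designated nodes.
\end{theorem}

First, the theorem identifies three regimes. Ignoring logarithms and taking $\kappa=\cO(1)$, the best excess loss after $T\gg H$ hops is
\begin{align*}
\frac1T\min\set{\tau,\ \frac{H^2}{ST}},
\end{align*}
until $T$ reaches $HN/S$, when exact gradients become available. SGD is optimal at first. After $H^2/(S\tau)$ hops the error decays as $1/T^2$, and the mixing time no longer matters. The second regime is present when $\tau\gg H/N$ and $N\gg S$.

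Second, the theorem gives the worst-case effect of unequal ranks. Suppose that logarithmically many nodes can send only tokens of a small rank, while the others have no limit. Up to logarithms, the minimax number of hops is the same as if every node used the small rank.

Third, a smaller token does not always save communication. For $S\le\min\{N,1/\epsilon\}$, the total number of bits $ST^\star$ is, up to logarithms,
\begin{align*}
\min\set{\tau S/\epsilon,\ \ H\sqrt{S/\epsilon},\ \ HN}.
\end{align*}
In the three regimes, dividing the token size by a factor $a$ saves a factor $a$, a factor $\sqrt a$, and nothing.

On the complete graph, the converse is exact.

\begin{theorem}\label{thm:sharp}
Let the visited nodes be \iid uniform, and let $f_v(w)=\frac12(w-x_v)^2$ with $x\in[-1,1]^N$. Suppose that $S\ge\log_2T$, $T/N\to\infty$ and $ST/N^2\to0$. Then every $S$-bit protocol with $T$ hops satisfies
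\begin{align*}
\max_{x}\ \big(\E f(\widehat w)-f^\star\big)\ge\frac{1-o(1)}{2T}.
\end{align*}
\end{theorem}

SGD with stepsize $1/t$ computes the sample mean, whose excess loss is at most $1/(2T)$. It needs only $\cO(\log T)$ bits. Thus a much larger token gains nothing to first order, even when it has met every node many times. On the other hand, one iteration of Algorithm~\ref{alg:anchor} with $q=1$ reaches excess loss $N^{-10}$ in $\cO((N+N^2/S)\log N)$ hops. Theorem~\ref{thm:sharp} also applies to centralized finite-sum optimization with randomly sampled summands: with $o(N^2/T)$ bits of memory, variance reduction is impossible in the worst case.

Both converses rest on an inequality for a communication game, proved in Appendix~\ref{app:game}. The reductions are in Appendix~\ref{app:lower}, and the upper bound is in Appendix~\ref{app:upper}.

\begin{assumption}[Walk]\label{as:walk}
The mixing time is at most the integer $\tau$, and the hitting time is at most $H$.
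\end{assumption}
The hitting time of a walk always lies between $N-1$ and $\cO(\tau N)$ \cite{levinperes}, so the range of $H$ in Theorem~\ref{thm:main} is the natural one.

\begin{assumption}[Smoothness and gradient dominance]\label{as:pl}
The function $f$ is $\kappa$-smooth with $\kappa\ge1$, and $f(\mathbf 0)-f^\star\le1$. Moreover, $\|\nabla f(\bw)\|^2\ge2(f(\bw)-f^\star)$ for all $\bw$.
\end{assumption}
This is the Polyak--\L ojasiewicz condition \cite{karimi}, normalized so that $\kappa$ is the condition number. It allows non-convex losses. It need not hold when both LoRA factors are trained. The converse applies in that case too, since it does not depend on how the adapter is parameterized.

\begin{assumption}[Bounded heterogeneity]\label{as:het}
For all $v$ and $\bw$, $\|\nabla f_v(\bw)-\nabla f(\bw)\|\le2$.
\end{assumption}
The value $2$ fixes the scale of $\epsilon$.

\begin{assumption}[The parameters fit]\label{as:size}
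$S\ge C_0\,pL$ for a sufficiently large absolute constant $C_0$.
\end{assumption}
The lower bound uses only $S\ge L$. In particular, it holds for tokens much larger than the model.

\section{Consequences for Standard Topologies}\label{sec:examples}

Take $\kappa=\cO(1)$ and $S\le N$, and ignore logarithms. On the \emph{complete graph}, $\min\{1/\epsilon,N^2/S\}$ hops are necessary and sufficient. On the two-dimensional \emph{torus}, the lazy walk has both $\tau$ and $H$ of order $N$ \cite{levinperes}. The SGD guarantee is $N/\epsilon$ hops, whereas Algorithm~\ref{alg:anchor} needs $N+N/\sqrt{S\epsilon}$.

The \emph{ring} shows that Theorem~\ref{thm:main} is a worst-case statement. There the visited set is an arc, which takes only $\cO(\log N)$ bits to store. A token that knows the topology gets an exact gradient in about $N^2$ hops, whatever the value of $S$.

\section{Conclusion}

We determined the minimax number of hops for random-walk learning over stateless nodes as a function of the token size. The mixing-time term of SGD is unavoidable up to an explicit horizon, and a random control variate removes it afterwards. Three questions remain open: the optimal dependence on $\kappa$, a characterization for each individual graph, and a matching converse for finding stationary points of general non-convex losses.

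\onecolumn
\appendices

\section{Estimating a Sum From Partial Views}\label{app:game}

\begin{definition}[Partial-view game]
Fix positive integers $n,k,S$ and a number $\lambda\in(1,2]$. The input $x$ is uniform on $\set{\pm1}^n$, and $X=\sum_vx_v$. In round $j\in[k]$, each item $v\in[n]$ is \emph{hidden} with probability $1/\lambda$, independently of everything else. Let $\xi_{jv}$ be the indicator of this event. Player $j$ sees $\xi_j$, the values of the items that are not hidden, and the transcript $\Pi_{j-1}=(M_1,\ldots,M_{j-1})$. It then writes a possibly randomized message $M_j\in\set{0,1}^S$.
\end{definition}

\begin{proposition}\label{prop:game}
Let $\gamma=\sqrt{kS/n}$. If $\gamma\le c$, then every function $\widehat X$ of $\Pi_k$ satisfies
\begin{align*}
\E(\widehat X-X)^2\ \ge\ \frac{(1-C\gamma^{1/3})\,n}{3+k(\lambda-1+C\gamma)} .
\end{align*}
\end{proposition}

The proof has four parts. We first lengthen the messages so that the hiding indicators are nearly independent in pairs. Next we build a random variable $U$, out of likelihood ratios for hiding one item in every round, whose correlation with the error of any estimator is almost $n$. We then compute the cross terms of $\E U^2$ up to a second-order error. Finally, we sum them using the positivity of a covariance matrix and apply the Cauchy--Schwarz inequality. Information is measured in nats.

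\subsection{Useful lemmas}

\begin{lemma}[Pinning]\label{lem:pin}
Let $\gamma\le1/4$. There are sets $B_j\subset[n]$ such that, after $(\xi_{jv})_{v\in B_j}$ is appended to $M_j$ for every $j$, the messages have at most $S'$ bits and
\begin{align}\label{eq:pin}
kS'\le3\gamma n,\qquad \sum_{j=1}^k\sum_{u\ne v}I(\xi_{ju};\xi_{jv}\mid x,\Pi_j)\le2\gamma kn .
\end{align}
\end{lemma}
\begin{proof}
Later players ignore the appended bits. Given $x$ and the original $\Pi_{j-1}$, the pair $(\xi_j,M_j)$ is therefore independent of the bits appended earlier, and we may treat each round separately. Let $\zeta_1,\ldots,\zeta_n$ be the coordinates of $\xi_j$ in a uniformly random order. Condition on this order, on $x$ and on $\Pi_{j-1}$, and put $g(i)=I(\zeta_{i+1};M_j\mid\zeta_1,\ldots,\zeta_i)$. Independence of the coordinates and symmetry of the order give
\begin{align*}
g(i+1)-g(i)=I(\zeta_{i+1};\zeta_{i+2}\mid M_j,\zeta_1,\ldots,\zeta_i)\ge0,\qquad \sum_{i=0}^{n-1}g(i)\le S .
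\end{align*}
Let $m=\lceil S/\gamma\rceil\le2\gamma n/k\le n/2$. Monotonicity gives $g(m)\le2S/n$, so $g(i+1)-g(i)\le2S/(nm)$ for some $i<m$. Averaging over the order, some set $B_j$ of size $i$ makes the inner sum in \eqref{eq:pin} at most $2nS/m\le2\gamma n$. Pairs that meet $B_j$ contribute zero. Finally, $S'=S+m\le3S/\gamma=3\gamma n/k$.
\end{proof}

From now on, $M_j$ and $\Pi_j$ refer to the lengthened messages. For $z\in\set{+,-,0}^n$, let $\mu_j^z$ be the probability of $M_j$ given $\Pi_{j-1}$ when the input is $z$, where $z_v=0$ means that item $v$ is always hidden. Let $Z_j^z=\prod_{i\le j}\mu_i^z$. We write $\Prb^z$ and $\E^z$ for the corresponding law of the transcript, and $\ell^z=(\ln\mu_j^z)_{j\le k}$. An item is hidden with probability at least $1/2$, so
\begin{align}\label{eq:dom}
\mu_j^z\ge\tfrac12\,\mu_j^{z'}\quad\text{whenever $z'$ is $z$ with one coordinate set to $0$.}
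\end{align}
Let $\rho_{jv}$ be the factor by which $\mu_j^x$ changes when $x_v$ is set to $0$. Let $\rho_{juv}$ be the factor when both $x_u$ and $x_v$ are set to $0$. By Bayes' rule,
\begin{align}\label{eq:bayes}
\rho_{jv}=\lambda\,\E[\xi_{jv}\mid x,\Pi_j]\le2,\qquad \rho_{juv}=\lambda^2\,\E[\xi_{ju}\xi_{jv}\mid x,\Pi_j]\le4 .
\end{align}
Both have mean one given $(x,\Pi_{j-1})$. Let $\Gamma_j$ be the covariance matrix of $(\rho_{jv})_{v\in[n]}$ given $(x,\Pi_{j-1})$.

\begin{lemma}\label{lem:cov}
$\operatorname{tr}\Gamma_j\le2S'$ and $\|\Gamma_j\|_F^2\le2S'$.
\end{lemma}
\begin{proof}
Fix $(x,\Pi_{j-1})$. By Pinsker's inequality, $\Gamma_{j,vv}\le\frac{\lambda^2}{2}I(\xi_{jv};M_j)$. The indicators are independent, so $\sum_vI(\xi_{jv};M_j)\le I(\xi_j;M_j)\le S'$. This proves the first bound. Taking a conditional expectation reduces covariance, so $0\preceq\Gamma_j\preceq\operatorname{Cov}(\lambda\xi_j)=(\lambda-1)I\preceq I$. The second bound follows.
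\end{proof}

For a finite real sequence $a=(a_j)$, define the norm
\begin{align*}
\nrm a=\max_j\Big|\sum_{i\le j}a_i\Big|+\|a\|_2 .
\end{align*}
It does not increase when the sequence is truncated. Functions and products of sequences are taken entrywise. For martingale differences, Doob's inequality gives $\E\nrm a^2\le10\,\E\|a\|_2^2$.

\begin{lemma}\label{lem:norm}
\emph{(a)} If $\|a'\|_2\le R$, then $\nrm{a\,e^{a'}}\le(1+2Re^R)\nrm a$.
\emph{(b)} If $\nrm a\le1/4$, then $\nrm{\ln(1+a)}\le2\nrm a$.
\emph{(c)} If $\nrm a\le1$, then $e^{-\sum_ja_j}\big(1+\sum_j(e^{a_j}-1)\big)=1+\cO(\nrm a^2)$.
\end{lemma}
\begin{proof}
We have $\nrm{\cdot}\le2\|\cdot\|_1$. Part (a) follows from $\sum_j|a_j||e^{a'_j}-1|\le Re^R\|a\|_2$, and part (b) from $|\ln(1+a_j)-a_j|\le a_j^2$. For (c), use $\sum_j(e^{a_j}-1)=\sum_ja_j+\cO(\|a\|_2^2)$ and $e^{-y}(1+y)=1+\cO(y^2)$ for $|y|\le1$.
\end{proof}

\subsection{A score for the sum}

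Fix an item $v$ and the other coordinates $x_{-v}$. In this subsection a superscript gives the value of coordinate $v$. Let $\psi(y)=\min\set{1,\max\set{0,2-2y}}$, which is $2$-Lipschitz. Define
\begin{align*}
\chi_v=\psi\Big(\max_{s=\pm}\nrm{\ell^0-\ell^s}\Big),\qquad y_v=x_v\,\chi_v\prod_{j\le k}\rho_{jv},\qquad U=\sum_vy_v,
\end{align*}
with $\chi_v=0$ if $Z_k^0=0$. The cutoff $\chi_v$ depends on $(x_{-v},\Pi_k)$ but not on $x_v$. If $y_v\ne0$, then $\nrm{\ln\rho_{\cdot v}}<1$. In particular, $|y_v|\le e$ and $\rho_{jv}\ge e^{-1}$ for all $j$.

\begin{lemma}\label{lem:score}
Let $\delta=\gamma^{1/3}\le1/4$. Then $\E[U(X-\widehat X)]\ge(1-C\delta)n$ and $\sum_v\E y_v^2\le(1+C\delta)n$.
\end{lemma}
\begin{proof}
We have $Z_k^{x_v}y_v=x_vZ_k^0\chi_v$. Summing over the two values of $x_v$ shows that $y_v$ is orthogonal to every function of $(x_{-v},\Pi_k)$. Since $X-\widehat X-x_v$ is such a function,
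\begin{align*}
\E[y_v(X-\widehat X)\mid x_{-v}]=\E[y_vx_v\mid x_{-v}]=\E^0\chi_v .
\end{align*}
Let $V_v=\sum_j\E[(\rho_{jv}-1)^2\mid x_{-v}]$. Lemma~\ref{lem:cov} and \eqref{eq:pin} give
\begin{align}\label{eq:V}
\sum_v\E V_v\le6\gamma n .
\end{align}
For $s=\pm$, let $G_s$ be the event that $Z_k^s>0$ and $\nrm{\mu^0/\mu^s-1}\le\delta$. The entries of $\mu^0/\mu^s-1$ are martingale differences under $\Prb^s$. Hence $\Prb^+(G_+^c)+\Prb^-(G_-^c)\le20V_v/\delta^2$.

On $G_s$, Lemma~\ref{lem:norm}(b) gives $\nrm{\ell^0-\ell^s}\le2\delta\le1/2$. Therefore $\Prb^0(G_s)\ge e^{-2\delta}\Prb^s(G_s)$, and $\chi_v=1$ on $G_+\cap G_-$. It follows that
\begin{align*}
\E^0\chi_v\ge1-4\delta-\frac{20V_v}{\delta^2},\qquad \E[y_v^2\mid x_{-v}]\le e^{4\delta}+\frac{10e^2V_v}{\delta^2}.
\end{align*}
Now average over $x_{-v}$, sum over $v$, and use \eqref{eq:V}.
\end{proof}

\subsection{Decomposition of $\E[y_uy_v]$}

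Fix $u\ne v$ and all coordinates of $x$ except $x_u$ and $x_v$. A double superscript now gives the values of coordinates $u$ and $v$. We call $(\alpha,\beta)\in\set{\pm}^2$ a \emph{corner}. At each corner, define
\begin{align*}
\Delta_j=\rho_{juv}-\rho_{ju}\rho_{jv},\qquad h_j=\sqrt{\rho_{juv}}-\sqrt{\rho_{ju}\rho_{jv}},\qquad \sigma_{juv}=\frac{\Delta_j}{\rho_{ju}\rho_{jv}} .
\end{align*}
The last quantity is needed only when $y_uy_v\ne0$, and then its denominator is at least $e^{-2}$. Put
\begin{align*}
\cE_{uv}=\sum_{\alpha,\beta=\pm}\E^{\alpha\beta}\Big[\nrm{\Delta^{\alpha\beta}}^2+\|h^{\alpha\beta}\|_2^2\Big].
\end{align*}

\begin{lemma}\label{lem:cost}
$\sum_{u\ne v}\E\,\cE_{uv}\le C\gamma kn$, where the expectation is over the fixed coordinates.
\end{lemma}
\begin{proof}
Given $(x,\Pi_j)$, compare the joint law of $(\xi_{ju},\xi_{jv})$ with the product of its marginals. Relative entropy dominates the sum of squared differences of square roots. Keeping only the cell $(1,1)$ and using \eqref{eq:bayes}, we get $\E h_j^2\le4I(\xi_{ju};\xi_{jv}\mid x,\Pi_j)$.

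Moreover, $|\Delta_j|\le4|h_j|$ and $\E[\Delta_j\mid x,\Pi_{j-1}]=-\Gamma_{j,uv}$. Apply Doob's inequality to the martingale differences $\Delta_j+\Gamma_{j,uv}$, and the Cauchy--Schwarz inequality to the sums of $\Gamma_{j,uv}$. This gives
\begin{align*}
\E\,\cE_{uv}\le C\sum_j\Big(I(\xi_{ju};\xi_{jv}\mid x,\Pi_j)+k\,\E\,\Gamma_{j,uv}^2\Big).
\end{align*}
By \eqref{eq:pin} and Lemma~\ref{lem:cov}, the sum over pairs is at most $C(2\gamma kn+2k^2S')\le C\gamma kn$.
\end{proof}

\begin{lemma}\label{lem:pair}
Conditionally on the fixed coordinates, $\big|\E\big[y_uy_v\big(1+\sum_j\sigma_{juv}\big)\big]\big|\le C\,\cE_{uv}$.
\end{lemma}
\begin{proof}
At the corner $(\alpha,\beta)$, the cutoff $\chi_u$ depends only on $\beta$, and $\chi_v$ only on $\alpha$. We write $\chi_u^\beta$ and $\chi_v^\alpha$. The expectation in the lemma equals
\begin{align}\label{eq:corners}
\frac14\sum_{\Pi_k}\sum_{\alpha,\beta=\pm}\alpha\beta\,F^{\alpha\beta},\qquad
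F^{\alpha\beta}=\chi_u^\beta\chi_v^\alpha\,\frac{Z_k^{0\beta}Z_k^{\alpha0}}{Z_k^{\alpha\beta}}\Big(1+\sum_j\sigma_{juv}^{\alpha\beta}\Big),
\end{align}
where $F^{\alpha\beta}=0$ if either cutoff vanishes. Call a corner $(s,t)$ \emph{active} on a transcript if $\chi_u^t\chi_v^s>0$. In that case
\begin{align}\label{eq:edges}
\nrm{\ell^{0t}-\ell^{+t}},\quad\nrm{\ell^{0t}-\ell^{-t}},\quad\nrm{\ell^{s0}-\ell^{s+}},\quad\nrm{\ell^{s0}-\ell^{s-}}\quad\text{are all less than }1 .
\end{align}
Transcripts with no active corner contribute nothing, and we discard them.

Let $c_0\le0.03$ be a small absolute constant, fixed in Step~1. A corner \emph{fails at round $j$} if $Z_j=0$ at that corner, or if it satisfies
\begin{align}\label{eq:fail}
\nrm{(\Delta_1,\ldots,\Delta_j)}>c_0\qquad\text{or}\qquad|\Delta_j|>\rho_{juv}/2 .
\end{align}

\emph{Step 1: before any failure, all nine likelihoods are comparable.}
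Suppose that $(s,t)$ is active and that no corner fails up to round $j$. Truncate all sequences at round $j$. At $(s,t)$ we have $\rho_{iu}\rho_{iv}>0$, so the absence of failure implies $\rho_{iuv}>0$ for $i\le j$. Thus $\mu_i^{00}>0$, and by \eqref{eq:dom} all nine likelihoods are positive. Define
\begin{align}\label{eq:theta}
\theta^{\alpha\beta}=\ell^{\alpha\beta}+\ell^{00}-\ell^{0\beta}-\ell^{\alpha0}=\ln\big(1+\sigma_{\cdot uv}^{\alpha\beta}\big)=-\ln\big(1-\Delta^{\alpha\beta}/\rho_{\cdot uv}^{\alpha\beta}\big).
\end{align}
The four differences in \eqref{eq:edges} connect five of the nine sequences $\ell$. Equation \eqref{eq:theta}, used at $(s,t)$, $(-s,t)$, $(s,-t)$ and $(-s,-t)$ in turn, determines the other four: $\ell^{00}$, $\ell^{-s,0}$, $\ell^{0,-t}$ and $\ell^{-s,-t}$. Consequently:
\begin{quote}
$(\ast)$ Every difference of two of the nine sequences is a linear combination, with bounded coefficients, of the four differences in \eqref{eq:edges} and the four sequences $\theta^{\alpha\beta}$.
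\end{quote}
We apply $(\ast)$ in three norms.

By \eqref{eq:fail}, $\|\theta^{\alpha\beta}\|_\infty\le\ln2$ at every corner. Since $\ln\rho_{\cdot uv}^{\alpha\beta}=\ell^{00}-\ell^{\alpha\beta}$, statement $(\ast)$ in the maximum norm gives $\rho_{iuv}^{\alpha\beta}\ge c$.

Hence $\|\theta^{\alpha\beta}\|_2\le C\|\Delta^{\alpha\beta}\|_2\le C$, and $(\ast)$ in the Euclidean norm gives $\|\ln\rho_{\cdot uv}^{\alpha\beta}\|_2\le C$.

Lemma~\ref{lem:norm}(a) now yields $\nrm{\Delta^{\alpha\beta}/\rho_{\cdot uv}^{\alpha\beta}}\le C_1\nrm{\Delta^{\alpha\beta}}$, where $C_1$ does not depend on $c_0$. Choose $c_0\le1/(4C_1)$. By Lemma~\ref{lem:norm}(b),
\begin{align}\label{eq:thetabound}
\nrm{\theta^{\alpha\beta}}\le2C_1\nrm{\Delta^{\alpha\beta}}\le\tfrac12 .
\end{align}
Finally, $(\ast)$ in the norm $\nrm{\cdot}$ shows that the nine numbers $Z_j$ are within a constant factor of one another.

\emph{Step 2: transcripts without failure.}
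Let $D=\sum_{\alpha,\beta}\nrm{\Delta^{\alpha\beta}}^2$. By \eqref{eq:theta}, \eqref{eq:thetabound} and Lemma~\ref{lem:norm}(c), we have $F^{\alpha\beta}=\chi_u^\beta\chi_v^\alpha Z_k^{00}(1+\cO(D))$. Therefore
\begin{align*}
\sum_{\alpha,\beta}\alpha\beta\,F^{\alpha\beta}=Z_k^{00}(\chi_u^+-\chi_u^-)(\chi_v^+-\chi_v^-)+\cO(Z_k^{00}D).
\end{align*}
Since $(\ell^{0+}-\ell^{\alpha+})-(\ell^{0-}-\ell^{\alpha-})=\theta^{\alpha-}-\theta^{\alpha+}$ and $\psi$ is Lipschitz, $|\chi_u^+-\chi_u^-|\le C\sqrt D$. The same bound holds for $\chi_v$. By comparability, the absolute value of the display is at most $C\sum_{\alpha,\beta}Z_k^{\alpha\beta}\nrm{\Delta^{\alpha\beta}}^2$. Summing over transcripts gives at most $C\cE_{uv}$.

\emph{Step 3: transcripts with a failure.}
Fix $(s,t)$, and let $\mathcal B$ be the event that $(s,t)$ is active and some corner fails. On $\mathcal B$, Lemma~\ref{lem:norm}(a) and \eqref{eq:edges} give $|\sum_j\sigma^{st}_{juv}|\le C\nrm{\Delta^{st}}$. Hence $|F^{st}|\le CZ_k^{st}(1+\nrm{\Delta^{st}}^2)$, and it suffices to prove $\Prb^{st}(\mathcal B)\le C\cE_{uv}$.

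By Markov's inequality, $\Prb^{st}(\nrm{\Delta^{st}}>c_0)\le C\cE_{uv}$. Consider a transcript in $\mathcal B$ with $\nrm{\Delta^{st}}\le c_0$. Let $j$ be its first round of failure, and let $(\alpha,\beta)$ be a corner that fails there. We have $\rho_{juv}^{st}\ge e^{-2}-c_0\ge1/10$, that is, $\mu_j^{st}\le10\mu_j^{00}$. Step~1 applied to the first $j-1$ rounds, together with \eqref{eq:dom}, shows that $Z_j^{\alpha\beta}>0$ and
\begin{align*}
Z_j^{st}\le CZ_{j-1}^{\alpha\beta}\,\mu_j^{00}=CZ_j^{\alpha\beta}\rho_{juv}^{\alpha\beta}.
\end{align*}
So $(\alpha,\beta)$ satisfies one of the conditions in \eqref{eq:fail}. Under the first, $\rho_{juv}\le4\le4\nrm{(\Delta_1,\ldots,\Delta_j)}^2/c_0^2$. Under the second, $|1-\sqrt{\rho_{ju}\rho_{jv}/\rho_{juv}}|\ge1/5$, so $\rho_{juv}\le25h_j^2$. In both cases,
\begin{align*}
Z_j^{st}\le C\sum_{\alpha,\beta}Z_j^{\alpha\beta}\Big(\nrm{(\Delta_1^{\alpha\beta},\ldots,\Delta_j^{\alpha\beta})}^2+(h_j^{\alpha\beta})^2\Big).
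\end{align*}
The transcripts cut at their first failure form a prefix-free set. On every extension of such a prefix, the bracket is at most $\nrm{\Delta^{\alpha\beta}}^2+\|h^{\alpha\beta}\|_2^2$. Summing over the prefixes gives $\Prb^{st}(\mathcal B)\le C\cE_{uv}$.

Steps 2 and 3 together bound \eqref{eq:corners}.
\end{proof}

\subsection{Summation}

\begin{proof}[Proof of Proposition~\ref{prop:game}]
Lemmas~\ref{lem:cost} and~\ref{lem:pair} give
\begin{align*}
\E U^2\le\sum_v\E y_v^2-\E\sum_j\sum_{u\ne v}y_uy_v\sigma_{juv}+C\gamma kn .
\end{align*}
Fix $x$, $\Pi_k$ and $j$, and consider only the items with $y_v\ne0$. By \eqref{eq:bayes}, the covariance matrix of $(\lambda\xi_{jv}/\rho_{jv})_v$ given $(x,\Pi_j)$ has off-diagonal entries $\sigma_{juv}$ and diagonal entries $\lambda/\rho_{jv}-1$. This matrix is positive semidefinite, so
\begin{align*}
-\sum_{u\ne v}y_uy_v\sigma_{juv}\le\sum_vy_v^2\Big(\frac{\lambda}{\rho_{jv}}-1\Big).
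\end{align*}
For $\rho\in[e^{-1},2]$ we have $1/\rho-1\le-\ln\rho+C(\rho-1)^2$. Also $|\sum_j\ln\rho_{jv}|\le1$ when $y_v\ne0$. Hence
\begin{align*}
\sum_j\Big(\frac{\lambda}{\rho_{jv}}-1\Big)\le k(\lambda-1)+2+C\sum_j(\rho_{jv}-1)^2 .
\end{align*}
Using $|y_v|\le e$, \eqref{eq:V} and Lemma~\ref{lem:score}, we obtain
\begin{align*}
\E U^2\le(1+C\gamma^{1/3})\,n\,\big(3+k(\lambda-1+C\gamma)\big).
\end{align*}
By the Cauchy--Schwarz inequality, $\E(X-\widehat X)^2\ge(\E[U(X-\widehat X)])^2/\E U^2$. Lemma~\ref{lem:score} bounds the numerator from below, which proves the proposition.
\end{proof}

\section{Proofs of the Lower Bounds}\label{app:lower}

In the reductions, each player simulates a stretch of the walk. Its message contains the token, the number of hops made so far (capped at $T$), and, once hop $T$ has been reached, an integer estimate $\widehat X\in[-n,n]$. This takes $\cO(S)$ bits. If the simulation fails, we set $\widehat X=0$. Proposition~\ref{prop:game} is applied for each value of the shared randomness.

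\subsection{Proof of Theorem~\ref{thm:sharp}}

Fix $\delta\in(0,\ln2]$. Take $n=N$, $\lambda=e^\delta$ and $k=\lceil(1+\delta)T/(\delta N)\rceil$, and let $x$ be uniform on $\set{\pm1}^N$. Give each node an independent Poisson clock of rate one. The successive rings form an \iid uniform sequence of nodes.

Player $j$ simulates the rings in the interval $((j-1)\delta,j\delta]$. Each node stays silent in this interval with probability $1/\lambda$, independently. The player can therefore sample the rings conditionally on the silent nodes being exactly its hidden items. The total number of rings is Poisson with mean at least $(1+\delta)T$. It is less than $T$ with probability at most $e^{-c\delta^2T}=o(N^{-2})$.

Let $\widehat X$ be the integer in $[-N,N]$ nearest to $N\widehat w$. For large $N$,
\begin{align*}
\big(\E(\widehat X-X)^2\big)^{1/2}\le N\big(\E(\widehat w-X/N)^2\big)^{1/2}+1 .
\end{align*}
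The hypotheses give $k\to\infty$ and $\gamma\to0$. By Proposition~\ref{prop:game},
\begin{align*}
\E(\widehat X-X)^2\ge(1-o(1))\,\frac{\delta}{(1+\delta)(e^\delta-1)}\cdot\frac{N^2}{T},
\end{align*}
and the right side tends to infinity. Since $f(\widehat w)-f^\star=\frac12(\widehat w-X/N)^2$, letting $\delta\to0$ proves the theorem. \hfill$\square$

\subsection{The hard walks}

Let $0\le m\le n$ and $\max\set{3,H/\tau}\le n\le N/2$. Partition $\cV$ into $m$ \emph{singleton clusters} and $n$ \emph{data clusters}. Each data cluster has $\nu$ or $\nu+1$ nodes, where $\nu=\lfloor(N-m)/n\rfloor$. Then $\nu\ge N/(4n)$ and $\nu+1\le2N/n$. Put $\eta=10N/H\le1$.

From a cluster of size $a$, the walk \emph{jumps} with probability $\eta/a$ to a cluster chosen uniformly among all $n+m$. Otherwise it keeps its cluster. In both cases the next node is uniform in the resulting cluster. The transition matrix is symmetric with positive entries, so $\pi$ is uniform. We call the hops between two consecutive jumps a \emph{stay}.

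This walk satisfies Assumption~\ref{as:walk}. Every hop is a jump with probability at least $\eta/(\nu+1)$, and a jump forgets the current node. So the mixing time is at most $3(\nu+1)/\eta\le H/n\le\tau$. A stay in a cluster of size $a$ visits a given node of that cluster with probability at least $(1/a)/(1-(1-1/a)^2)\ge1/2$. Each stay has mean length at most $(\nu+1)/\eta$. By Wald's identity, the hitting time is at most $(1+2(n+m))(\nu+1)/\eta\le10N/\eta=H$.

Given signs $x_1,\ldots,x_n$, let $\nu$ nodes of the $i$-th data cluster have the loss $\frac12\|\bw-x_i\mathbf e_1\|^2$. Let all other nodes have the loss $\frac12\|\bw\|^2$. Assumptions~\ref{as:pl} and~\ref{as:het} hold, and
\begin{align}\label{eq:gap}
f(\widehat\bw)-f^\star\ge\tfrac12\Big(\widehat w_1-\frac{\nu}{N}X\Big)^2,\qquad\frac\nu N\ge\frac1{4n}.
\end{align}

\subsection{The lower bound in Theorem~\ref{thm:main}}

Consider a protocol with $T$ hops and worst-case excess loss at most $\epsilon$. We may assume $T\le\tau/\epsilon$, since otherwise $T\ge\Phi$. In particular, $T\le H/\epsilon$.

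\emph{Case 1: $T\le H/400$.}
The size limit is not needed here. Take $m=0$ and $n=\lceil8H/\tau\rceil$, so that $8\le n\le N/2$. The expected number of jumps is at most $T\eta/\nu\le40Tn/H$. With probability at least $1/2$, the number $J$ of visited clusters therefore satisfies
\begin{align*}
J\le1+80Tn/H\le\min\set{n/2,\ 1+CT/\tau}.
\end{align*}
Draw $\vartheta$ uniformly from $[0,1]$, and then draw the signs independently with $\Prb(x_i=1)=\vartheta$. Given $J$ signs, the expected posterior variance of $\vartheta$ is $1/(6(J+2))$. The expected posterior variance of $X$ is thus at least $4(n-J)^2/(6(J+2))$. By \eqref{eq:gap}, $\epsilon\ge c/(1+T/\tau)$. For $\epsilon$ below a small absolute constant, this gives $T\ge c\tau/\epsilon\ge c\Phi$.

\emph{Case 2: $T>H/400$.}
Choose large constants $C_2$, $C_3$, $C_4$ in this order, and put
\begin{align*}
m=\lceil C_3L\rceil,\qquad k=\lceil C_2m(1+T/H)\rceil,\qquad n=\max\set{\lceil H/\tau\rceil,\lceil C_4kS\rceil}.
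\end{align*}
We claim that
\begin{align}\label{eq:k}
k\ge c\min\set{\frac{\tau}{H\epsilon},\ \frac1{\sqrt{S\epsilon}},\ \frac NS}.
\end{align}
If $n>N/2$, this follows from $H/\tau\le N/32$. Otherwise, use the walk above with uniform signs, started at a singleton. The singletons are the designated nodes, and only their messages need to fit in $S$ bits.

Generate the destinations of the jumps by independent rate-one Poisson clocks, one for each cluster. Player $j$ receives the token as it jumps out of a singleton. It simulates all stays up to and including the next stay at a singleton, using fresh clocks. The first player also simulates the initial stay.

We use the game with $\lambda=2$. The player samples its clocks conditionally on its hidden items being exactly the data clusters that are silent during $[0,\ln2]$. It has all the values it needs, unless no singleton rings in that interval. This exception has probability $2^{-m}$.

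Next, the $k$ players reach hop $T$ with high probability. Consider the first $J=\lfloor kn/(4m)\rfloor$ jumps. The number that land at singletons is binomial with mean at most $k/4$. It is less than $k$ except with probability $e^{-ck}$. Also, each jump independently has probability at least $1/4$ of starting a stay of length at least $\nu/(2\eta)\ge H/(80n)$. At least $J/8$ jumps do so, except with probability $e^{-ck}$. On these two events the players simulate at least $kH/(5120m)\ge T$ hops, for $C_2\ge5120$.

Since $k\le3C_2m/\epsilon$, the total failure probability $k2^{-m}+2e^{-ck}$ is at most $\epsilon$ when $C_3$ is large. Let $\widehat X$ be the integer in $[-n,n]$ nearest to $N\widehat w_1/\nu$. By \eqref{eq:gap},
\begin{align*}
\E(\widehat X-X)^2\le68n^2\epsilon+1 .
\end{align*}
When $C_4$ is large, Proposition~\ref{prop:game} applies and gives $\E(\widehat X-X)^2\ge cn/k\ge2$. Hence $nk\ge c/\epsilon$. By the definition of $n$, either $k\ge c\tau/(H\epsilon)$ or $k^2\ge c/(S\epsilon)$. This proves \eqref{eq:k}.

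Because $k\ge1$, \eqref{eq:k} implies $kH\ge c\Phi$. In the present case $kH\le CLT$, and so $T\ge c\Phi/L$. \hfill$\square$

\section{Proof of the Upper Bound in Theorem~\ref{thm:main}}\label{app:upper}

\subsection{Gradient estimates}

\begin{lemma}\label{lem:visits}
Let $n_v$ be the number of visits to $v$ in $b\ge H$ hops. From any starting node, $\E(n_v/b-1/N)^2\le8H/(bN^2)$.
\end{lemma}
\begin{proof}
Let $g(u)\in[0,H]$ be the expected time to hit $v$ from $u$, with $g(v)=0$. The mean return time to $v$ is $N$, so $g-Pg=1-N\one_{\set v}$. Summing along the walk gives
\begin{align*}
b-Nn_v=g(v_0)-g(v_b)+\sum_{t<b}\big(g(v_{t+1})-Pg(v_t)\big).
\end{align*}
The last sum is a martingale. Its second moment equals $\E[g(v_b)^2-g(v_0)^2]+\sum_{t<b}\E[(g^2-(Pg)^2)(v_t)]$. The function $g^2-(Pg)^2$ equals $2g-1$ away from $v$ and is nonpositive at $v$. So this second moment is at most $H^2+2bH$. Hence $\E(b-Nn_v)^2\le4H^2+4bH\le8bH$.
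\end{proof}

Fix $\bw$, and let $V=4+\|\nabla f(\bw)\|^2$. By Assumption~\ref{as:het}, $\frac1N\sum_v\|\nabla f_v(\bw)\|^2\le V$.

\begin{lemma}\label{lem:grad}
From any starting node, each of the following estimates satisfies $\E\|\bg-\nabla f(\bw)\|^2\le\epsilon V/64$:
\emph{(a)} the average of the local gradients over $b=\lceil C\tau/\epsilon\rceil$ hops;
\emph{(b)} the estimate in one iteration of Algorithm~\ref{alg:anchor}.
\end{lemma}
\begin{proof}
(a) The vectors $\nabla f_v-\nabla f$ have norm at most $2$ and mean zero under $\pi$. After $t$ hops, the total variation distance to $\pi$ is at most $2^{-\lfloor t/\tau\rfloor}$ \cite{levinperes}. Two terms that are $t$ hops apart thus have expected inner product at most $8\cdot2^{-\lfloor t/\tau\rfloor}$. Summing gives a mean squared error of at most $36\tau/b$.

(b) For $u\ne v$, the pair $(\phi(u),\phi(v))$ is uniform over pairs of distinct elements of $\mathbb Z_Q$. Therefore $\E\omega_v^2=(1-q)/q$ and $\E\omega_u\omega_v=-(1-q)/(q(Q-1))$. For fixed vectors $\mathbf z_v$,
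\begin{align*}
\E\Big\|\sum_v\omega_v\mathbf z_v\Big\|^2=\frac{1-q}{q(Q-1)}\Big(Q\sum_v\|\mathbf z_v\|^2-\Big\|\sum_v\mathbf z_v\Big\|^2\Big)\le\frac{2(1-q)}{q}\sum_v\|\mathbf z_v\|^2 .
\end{align*}
The map $\phi$ is independent of the walk. By Lemma~\ref{lem:visits}, the right side of \eqref{eq:error} has second moment at most $16(1-q)HV/(qNb)$. This vanishes if $q=1$. If $q<1$, then $qN\ge KS_0/2$, $b\ge2KH$ and $K^2S_0\ge C^2/\epsilon$. The second moment is then at most $16\epsilon V/C^2$.

Each anchor $v$ that is missed in its own phase adds $-\nabla f_v/(qN)$ to \eqref{eq:error}. By Markov's inequality applied to consecutive blocks of $\lceil2H\rceil$ hops, a given anchor is missed with probability at most $2^{-CL}$. By the Cauchy--Schwarz inequality, the sum of these terms has second moment at most $q^{-2}2^{-CL}V\le4N^2\,2^{-CL}V$. Since $N\le H+1$, the claim follows for large $C$.
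\end{proof}

Using the cheaper of the two estimates, one iteration takes at most $CL\Phi$ hops.

\subsection{Telescoping and finite precision}

Round the entries of $\bg$ and $\bw$ to a grid of width $2^{-CL}$ after each operation, and count the rounding of $\bw$ as part of the error in $\bg$. An iteration has at most $2^{\cO(L)}$ hops. For large $C$, Lemma~\ref{lem:grad} therefore gives $\E\|\bg-\nabla f(\bw)\|^2\le\epsilon V/16$, conditionally on the past. By smoothness,
\begin{align*}
f(\bw-\bg/\kappa)\le f(\bw)-\frac{\|\nabla f(\bw)\|^2}{2\kappa}+\frac{\|\bg-\nabla f(\bw)\|^2}{2\kappa}.
\end{align*}
Let $D_i$ be the expected value of $f-f^\star$ after $i$ iterations. Assumption~\ref{as:pl} gives
\begin{align*}
D_{i+1}\le\Big(1-\frac1{2\kappa}\Big)D_i+\frac{\epsilon}{8\kappa},\qquad\text{and so}\qquad D_i\le e^{-i/(2\kappa)}+\frac\epsilon4 .
\end{align*}
After $I=\lceil2\kappa\ln(4/\epsilon)\rceil$ iterations, $D_I\le\epsilon/2$.

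It remains to bound the range of the stored numbers. By Markov's inequality, with probability at least $1-\epsilon/2$ every iterate satisfies $f-f^\star\le4(I+1)/\epsilon$. We also have $\|\nabla f\|^2\le2\kappa(f-f^\star)$. On this event, Assumption~\ref{as:het} shows that every stored number has magnitude at most $2^{CL}$. If a number ever exceeds this bound, the protocol sets a flag and outputs $\mathbf 0$. Since $f(\mathbf 0)-f^\star\le1$, the excess loss is at most $\epsilon$ in total.

The token holds $2p$ numbers of $\cO(L)$ bits each, a table of $S_0\le S/2$ bits, and $\cO(L)$ bits for $\phi$ and the counters. It fits in $S$ bits by Assumption~\ref{as:size}. The number of hops is at most $I\cdot CL\Phi\le C\kappa L^2\Phi$. \hfill$\square$

\end{document}
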